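# Mesh dependence of interior point methods without the inf-sup condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short-step pathfollowing is studied for strongly convex linear-quadratic optimal control problems with Lipschitz coefficients, a polyhedral control set, controllable terminal constraints and a Slater point. Linear convergence in function space is proved without linear independence of the active constraints, provided the system remains controllable when the nearly active constraints are held fixed. Without this proviso, $O(\mu^{-1/4})$ Newton steps suffice to reach the barrier parameter $\mu$. The exponent is sharp for methods that stay near the central path in a two-sided sense. For every $\varepsilon>0$ and every finite $r$ there is a single problem with $C^r$ coefficients on which such methods need $\mu^{-1/4+\varepsilon}$ steps for all small $\mu$. On its Euler discretizations with $n$ intervals they need $n^{1/2-2\varepsilon}$ steps for all large $n$.

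**Keywords:** interior point methods, optimal control, mesh independence, degeneracy, lower complexity bounds

**MSC (2020):** 49M15, 49N10, 90C51, 90C60

## 1 Introduction

Iteration bounds for interior point methods in optimal control come from two sources.

- *Finite dimensional theory.* A convex linear-quadratic problem discretized on $n$ intervals is a quadratic program, and $O(\sqrt n)$ Newton steps halve the barrier parameter [5, 8].
- *Function space theory.* For control constrained problems, Weiser [14] proved linear convergence of a short-step method applied to the undiscretized problem. Superlinearly convergent variants are known for bound constraints in PDE control [10, 13]. For more general constraints, Malisani [7] proves convergence of the barrier solutions along subsequences, and Azmi and De Marchi [3] analyze barrier methods with first order inner iterations.

The second group of results suggests that the factor $\sqrt n$ is an artifact of ignoring the underlying control problem. We ask whether it can nevertheless be real for the discretizations of one fixed, smooth, strongly convex problem with control constraints.

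Besides convexity, the analysis in [14] rests on an inf-sup condition for the terminal constraints and the nearly active control constraints. This condition contains two requirements.

- *Pointwise independence.* The gradients of the nearly active constraints are linearly independent. This excludes common control sets. For instance, four facets meet at every vertex of the $\ell_1$ ball in $\mathbb R^3$.
- *Constrained controllability.* The terminal constraints can be controlled by variations that leave the nearly active constraints unchanged.

We determine what each requirement contributes. The problems considered are strongly convex and linear-quadratic, with Lipschitz coefficients, a polyhedral control set, controllable terminal constraints and a Slater point.

Pointwise independence is not needed: under constrained controllability alone, the controls computed by the algorithm of [14] converge linearly in $L_\infty$. If constrained controllability is dropped too, the same algorithm with smaller parameter updates reaches $\mu$ in $O(\mu^{-1/4})$ steps. This exponent cannot be improved by any method whose steps stay near the central path in the sense of Definition 2.2, even for coefficients of any prescribed finite smoothness. Since $\mu=n^{-2}$ gives $\mu^{-1/4}=\sqrt n$, the same examples answer our question: the finite dimensional bound is attained, up to an arbitrarily small loss in the exponent.

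In finite dimensions, it is known that interior point methods tolerate dependent constraints [9]. Lower bounds are known for linear programs. Todd and Ye [12] obtain the order $n^{1/3}$, and Deza, Nematollahi and Terlaky [4] reach $\sqrt n$ up to logarithms with redundant Klee–Minty cubes of growing dimension. These constructions design a new program for each $n$. Here one problem, with a fixed number of states and fixed smoothness bounds, has to serve for all meshes. Regularity of the data can lower the exponent for special classes of programs [11], so the answer is not evident from the finite dimensional examples. We borrow two ideas from that literature: counting the segments of polygons near the central path, as in [1], and cascading zigzags, as in Klee–Minty cubes and deformed products [2].

Section 2 fixes the setting, and Section 3 collects the properties of the central path. The upper bounds are proved in Section 4 (Theorem 4.3) and the lower bounds in Section 5 (Theorem 5.4).

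**Notation.** We write $\|\cdot\|_p$ for the norm of $L_p(0,1)$, $\langle\cdot,\cdot\rangle$ for the $L_2$ product, and $x_+=\max(x,0)$. Vectors indexed by the inequality constraints are multiplied and divided componentwise and measured in the maximum norm. All other vectors carry the Euclidean norm. Generic constants $C$ may depend on the problem and on the parameters $\mu_0$ and $\Gamma$ introduced below, but not on $\mu$. Statements of [14] are numbered as in the report version.

## 2 Problem Setting

We consider the problem

$$
\begin{gathered}
\min\ \int_0^1 \tfrac12u^TRu+y^TSu+\tfrac12y^TQy+f_u^Tu+f_y^Ty\,dt\\
\text{subject to}\quad \dot y=Ay+Bu,\quad y(0)=y_0,\quad Ey(1)=y_1,\quad g(u):=Gu+g_0\ge0\ \text{ a.e.}
\end{gathered}\tag{1}
$$

The coefficients of the cost and the dynamics are Lipschitz functions of $t$, and $R$ and $Q$ are symmetric. The matrix $G\in\mathbb R^{n_\eta\times n_u}$ and the vector $g_0$ are constant. No rank condition is imposed on $G$. There are $n_r\ge0$ terminal constraints.

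After elimination of the state, and up to an additive constant, (1) reads

$$
\min\ J(u)=\tfrac12\langle u,(R+K)u\rangle+\langle c,u\rangle\quad\text{subject to}\quad \int_0^1au\,dt=b,\quad g(u)\ge0 .
$$

Here $c$ and the $n_r\times n_u$ matrix function $a$ are Lipschitz. The symmetric operator $K$ is evaluated by solving the state and adjoint equations. It is therefore bounded from $L_2$ to $L_\infty$ and from $L_\infty$ to $W^1_\infty$.

**Assumption 2.1.** The following conditions hold throughout.

1. For some $\alpha>0$, $R(t)\ge\alpha I$ and $\langle u,(R+K)u\rangle\ge\alpha\|u\|_2^2$ for all $t$ and $u$.
2. The matrix $\int_0^1aa^Tdt$ is positive definite.
3. There is $\hat u\in L_\infty$ with $\int a\hat u\,dt=b$ such that the components of $\hat s=g(\hat u)$ have a positive lower bound.

Thus there is a unique optimal control $u_*$. A point $v=(u,\lambda,\eta)$ of $V=L_\infty^{n_u}\times\mathbb R^{n_r}\times L_\infty^{n_\eta}$ is called *interior* if $s:=g(u)>0$, $\eta>0$, and

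$$
Ru-G^T\eta=p:=a^T\lambda-c-Ku,\qquad \int_0^1au\,dt=b .\tag{2}
$$

The *central point* $v(\mu)$ is the interior point with $s\eta=\mu$. As in [14], we write its defining conditions as $F(v;\mu)=0$, where $F$ consists of (2) and the Fischer–Burmeister equation

$$
\psi(s,\eta;\mu)=s+\eta-\sqrt{s^2+\eta^2+2\mu}=0 .
$$

The state and adjoint equations are linear, so eliminating them does not alter the Newton iterates.

Fix $\mu_0>0$. For $\Gamma\ge1$ and $0<\mu\le\mu_0$ define the two-sided neighborhood

$$
N_\Gamma(\mu)=\{v\text{ interior}:\ \mu/\Gamma\le s\eta\le\Gamma\mu\ \text{ a.e.}\}.
$$

**Definition 2.2.** A *polygon* is a continuous curve $\tilde v:[0,1]\to V$ that runs monotonically through finitely many line segments. It *follows the path down to $\bar\mu$ with tolerance $\Gamma$* if there are continuous functions $\vartheta\mapsto\mu_\vartheta\in(0,\mu_0]$ and $\vartheta\mapsto v_\vartheta\in N_\Gamma(\mu_\vartheta)$ such that $\mu_\vartheta$ starts at $\mu_0$, ends at or below $\bar\mu$, and

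$$
\|\tilde v(\vartheta)-v_\vartheta\|_V\le\Gamma\sqrt{\mu_\vartheta}.
$$

The choice $v_\vartheta=\tilde v(\vartheta)$ covers the usual short-step and predictor-corrector neighborhoods. The choice $v_\vartheta=v(\mu_\vartheta)$ covers the tube of radius proportional to $\sqrt\mu$ used in [14].

## 3 The central path

### 3.1 Existence

**Lemma 3.1.** *All $v\in N_\Gamma(\mu)$ satisfy $\|v\|_V+\|p\|_{W^1_\infty}\le C$.*

*Proof.* Testing (2) with $u-\hat u$ gives

$$
\langle u-\hat u,(R+K)u+c\rangle+\langle\hat s,\eta\rangle=\langle s,\eta\rangle\le C .
$$

Hence $\|u\|_2$ and $\|\eta\|_1$ are bounded. By (2) so is $\|a^T\lambda\|_1$, and condition 2 of Assumption 2.1 bounds $\lambda$. Thus $\|p\|_\infty\le C$. The pointwise identity

$$
(u-\hat u)^TR(u-\hat u)+\hat s^T\eta=s^T\eta+(u-\hat u)^T(p-R\hat u)\tag{3}
$$

now bounds $u$ and $\eta$ in $L_\infty$. Consequently $Ku$ and $p$ are bounded in $W^1_\infty$. □

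**Lemma 3.2.** *For every $\mu>0$ there is exactly one central point.*

*Proof.* The functional $J(u)-\mu\int\sum_i\log g_i(u)\,dt$ is proper, lower semicontinuous and strongly convex on $L_2$. It has a unique minimizer $u$ subject to $\int au\,dt=b$. Its domain contains $\hat u+a^T\xi$ for small $\xi$, so $b$ lies in the interior of the image of the domain. Hence a Lagrange multiplier $\lambda$ exists.

The barrier term is an integral functional, so its subdifferential is computed pointwise. This gives (2) with $\eta=\mu/s$. Since $p\in L_\infty$, identity (3) shows $v\in V$. Conversely, every central point yields the minimizer $u$, which determines $\eta$ and $\lambda$. □

### 3.2 Convergence

The next estimate replaces pointwise independence. It shows that the slacks change only by bounded factors over time intervals of length $\sqrt\mu$.

**Lemma 3.3.** *For $v\in N_\Gamma(\mu)$ and almost all $t,t'$,*

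$$
|u(t)-u(t')|^2+\mu\sum_i\Big(\frac{s_i(t)}{s_i(t')}+\frac{s_i(t')}{s_i(t)}\Big)\le C\big(\mu+|t-t'|^2\big).
$$

*Proof.* Let primes denote values at $t'$. By (2) and Lemma 3.1, the vector $R(t)(u-u')-G^T(\eta-\eta')$ has norm at most $C|t-t'|$. Multiplication by $u-u'$ yields

$$
\alpha|u-u'|^2+s^T\eta'+s'^T\eta\le2\Gamma n_\eta\mu+C|t-t'|\,|u-u'| .
$$

Now use Young's inequality, $\eta\ge\mu/(\Gamma s)$ and $\eta'\ge\mu/(\Gamma s')$. □

**Theorem 3.4.** *Every $v\in N_\Gamma(\mu)$ satisfies*

$$
J(u)-J(u_*)\le\Gamma n_\eta\mu,\qquad \alpha\|u-u_*\|_2^2\le\Gamma n_\eta\mu,\tag{4}
$$

*and $\|u-u_*\|_\infty\le C\mu^{1/3}$.*

*Proof.* We have $\langle J'(u),u-u_*\rangle=\langle\eta,s-g(u_*)\rangle\le\Gamma n_\eta\mu$ and $\langle J'(u_*),u-u_*\rangle\ge0$. Strong convexity gives (4).

Letting $\mu\to0$ in Lemma 3.3 shows that $u_*$ is Lipschitz. The error $h=\|u-u_*\|_\infty$ is bounded by Lemma 3.1. By Lemma 3.3, either $h\le C\sqrt\mu$, or $|u-u_*|\ge h/2$ on an interval of length $h/C$. In the second case (4) implies $h^3\le C\mu$. □

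The exponent $1/3$ is sharp, see Proposition 5.1. A better rate needs the second requirement from the introduction.

**Definition 3.5.** Fix $\rho>0$. As in [14, Definition 3.5], constraint $i$ is *nearly active* at time $t$ if $s_i(t)\le\rho\eta_i(t)$ at the central point $v(\mu)$. Let $P_\mu(t)$ be the orthogonal projector onto the common nullspace of the nearly active rows of $G$. *Constrained controllability* holds if there is $\beta>0$ such that

$$
\|P_\mu a^T\xi\|_2\ge\beta|\xi|\quad\text{for all }\xi\in\mathbb R^{n_r}\text{ and all sufficiently small }\mu.\tag{5}
$$

Condition (5) is void if there are no terminal constraints. It follows from the $L_2$ inf-sup condition of [14, Theorem 3.8], because $P_\mu a^T\xi$ differs from $a^T\xi$ by a combination of nearly active rows of $G$.

It can also be checked at the solution. Let $P_*(t)$ be the corresponding projector for the constraints active at $u_*(t)$, and suppose that $P_*a^T\xi=0$ a.e. implies $\xi=0$. By (4), every sequence $\mu\to0$ has a subsequence along which $u(\mu)\to u_*$ a.e. Along it, for almost every $t$, we eventually have $P_\mu(t)\ge P_*(t)$. Fatou's lemma then gives (5).

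## 4 Short-step pathfollowing

We treat two cases at once:

$$
\text{(a)}\quad\Lambda(\mu)=(\mu_0/\mu)^{1/4};\qquad\qquad\text{(b)}\quad\text{condition (5) holds and }\Lambda(\mu)=1 .
$$

The centrality of an interior point is measured by

$$
w=1-\frac{\mu}{s\eta}\qquad\text{in the norm}\qquad\|w\|_\mu=\max\big(\|w\|_\infty,\ \Lambda(\mu)\|w\|_2\big).
$$

For a correction $\Delta v$, write $d=G\Delta u/s$ and $e=\Delta\eta/\eta$ for the relative changes of slacks and multipliers. Measuring $\Delta\eta$ in this way is what allows for dependent constraints.

**Theorem 4.1.** *In both cases there are $w_0\in(0,1/8]$ and $C_1$ with the following property. If $\mu\le\mu_0$ and $v$ is interior with $\|w\|_\infty\le w_0$, then for every $z\in L_\infty$ the system*

$$
(R+K)\Delta u-G^T\Delta\eta=a^T\Delta\lambda,\qquad\int_0^1a\Delta u\,dt=0,\qquad d+e=z
$$

*has a unique solution in $V$, and $\|d\|_\mu+\|e\|_\mu\le C_1\|z\|_\mu$. In case (b), moreover,*

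$$
\|\Delta u\|_\infty+|\Delta\lambda|\le C\sqrt\mu\,\|z\|_\infty .\tag{6}
$$

*Proof.* Note that $v\in N_2(\mu)$. Put $H=R+G^T\operatorname{diag}(\eta/s)G$. By Lemma 3.1, $\alpha I\le H\le C\mu^{-1}I$. Eliminating $\Delta\eta$ gives

$$
H\Delta u=a^T\Delta\lambda-K\Delta u+G^T(\eta z).\tag{7}
$$

By Assumption 2.1 the resulting saddle point problem has a unique solution with $\Delta u\in L_2$, and (7) shows $\Delta u\in L_\infty$. Testing with $\Delta u$ gives

$$
\alpha\|\Delta u\|_2^2+\langle s\eta\,d,d\rangle\le\langle s\eta\,d,z\rangle .
$$

Therefore

$$
\|d\|_2\le C\|z\|_2,\qquad\|\Delta u\|_2+\|K\Delta u\|_\infty\le C\sqrt\mu\,\|z\|_2 .\tag{8}
$$

Define $|\xi|_t=(\xi^TH(t)^{-1}\xi)^{1/2}$ and $q(t)=|a(t)^T\Delta\lambda|_t$. The quantity $|H\Delta u|_t$ is equivalent to $|\Delta u|+\sqrt\mu|d|$, and the Cauchy–Schwarz inequality gives $|G^T(\eta z)|_t\le C\sqrt\mu|z|$. Hence (7) and (8) imply

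$$
\|q\|_2\le C\sqrt\mu\,\|z\|_2,\qquad\|\Delta u\|_\infty+\sqrt\mu\,\|d\|_\infty\le C\big(\|q\|_\infty+\sqrt\mu\,\|z\|_\infty\big).\tag{9}
$$

As $e=z-d$, the bound on $d$ and $e$ follows once we show

$$
\|q\|_\infty\le C\Lambda(\mu)\|q\|_2 .\tag{10}
$$

*Case (a).* From $H\le C\mu^{-1}I$ and condition 2 of Assumption 2.1 we get $\sqrt\mu|\Delta\lambda|\le C\|q\|_2$. For $|t-t'|\le\sqrt{\mu/\mu_0}$, Lemma 3.3 gives $H(t')\le CH(t)$. Since $a$ is Lipschitz,

$$
q(t)\le Cq(t')+C\sqrt\mu\,|\Delta\lambda| .
$$

The admissible $t'$ form a set of measure at least $\Lambda^{-2}$. Averaging over this set proves (10).

*Case (b).* For $\mu$ bounded away from zero, case (a) gives (10) and (6). So let $\mu$ be small enough for (5). We compare $v$ with $v'=v(\mu)$ and set $x=s'/s$.

By (2) and convexity, $\langle s-s',\eta-\eta'\rangle\ge0$. Inserting $\eta-\eta'=\eta w+\mu/s-\mu/s'$ gives

$$
\int_0^1\sum_i\frac{(1-x_i)^2}{x_i}\,dt\le2w_0\int_0^1\sum_i|1-x_i|\,dt .
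$$

Since $|1-x_i|\le1+2(1-x_i)^2/x_i$, the left side is at most $4n_\eta w_0$. Thus $s\ge s'/2$ outside a set of measure at most $8n_\eta w_0$.

Outside this set, every constraint that is not nearly active satisfies $\eta_i/s_i\le2\mu/s_i^2\le8/\rho$. The quadratic form of $H(t)$ is then bounded by $C$ on the range of $P_\mu(t)$, which implies $|P_\mu(t)\xi|\le C|\xi|_t$. Hence

$$
\big(\beta^2-8n_\eta w_0\|a\|_\infty^2\big)|\Delta\lambda|^2\le C\|q\|_2^2 .
$$

For small $w_0$ we obtain $|\Delta\lambda|\le C\|q\|_2$. This proves (10), and together with (9) it proves (6). □

**Algorithm 4.2.**

> set $v_0=v(\mu_0)$ and choose a small $\theta>0$
> for $k=0,1,2,\dots$
> $\qquad\mu_{k+1}=(1-\theta/\Lambda(\mu_k))\,\mu_k$
> $\qquad$solve $\partial_vF(v_k;\mu_{k+1})\Delta v_k=-F(v_k;\mu_{k+1})$
> $\qquad v_{k+1}=v_k+\Delta v_k$

In case (b) this is the method analyzed in [14, Theorem 4.3], with the fixed reduction factor $1-\theta$.

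**Theorem 4.3.** *Let Assumption 2.1 hold and let $\theta$ be sufficiently small. Then Algorithm 4.2 is well defined, and the polygon through $v_0,\dots,v_k$ follows the path down to $\mu_k$ with tolerance $2$. The following estimates hold with constants that may depend on $\theta$.*

*(a) With $\Lambda=(\mu_0/\mu)^{1/4}$ we have $\mu_k\le\mu_0(1+\theta k/4)^{-4}$ and*

$$
J(u_k)-J(u_*)\le Ck^{-4},\qquad\|u_k-u_*\|_2\le Ck^{-2},\qquad\|u_k-u_*\|_\infty\le Ck^{-4/3}.
$$

*(b) If (5) holds and $\Lambda=1$, then $\lambda_k$ has a limit $\lambda_*$, and*

$$
\|u_k-u_*\|_\infty+|\lambda_k-\lambda_*|\le C(1-\theta)^{k/2}.
$$

*Proof.* We use the classical short-step induction [5, 8], with $\Lambda$ in place of $\sqrt n$. The constants in the induction are independent of $\theta$.

Assume that $v_k$ is interior with $\|w\|_{\mu_k}\le\theta$. The parameter update replaces $w$ by $(1-\delta)w+\delta$, where $\delta=\theta/\Lambda(\mu_k)$, and at most doubles $\Lambda$. Thus $\|w\|_\mu\le4\theta$ for $\mu=\mu_{k+1}$.

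With $h=\sqrt{s^2+\eta^2+2\mu}$ we have

$$
\psi=\frac{2s\eta\,w}{s+\eta+h},\qquad\text{hence}\qquad|\psi_i|\le|w_i|\min(s_i,\eta_i).
$$

The linearized complementarity equation is $(h-s)G\Delta u+(h-\eta)\Delta\eta=-h\psi$. After division by $s\eta$ it reads

$$
z:=d+e=-w+\frac{\psi}{s+\eta+h}\,w+\frac\psi\eta\,d+\frac\psi s\,e .
$$

The three fractions are bounded by $4\theta$ in modulus. For small $\theta$, Theorem 4.1 shows that the right side is a contraction as a function of $z$. So the Newton correction exists and is unique, and

$$
\|d\|_\mu+\|e\|_\mu\le C\theta,\qquad\|z+w\|_\mu\le C\theta^2 .
$$

In particular, the whole step lies in $N_2(\mu)$. The new centrality residual is

$$
1-\frac{1-w}{(1+d)(1+e)}=\frac{z+w+de}{(1+d)(1+e)} .
$$

Its norm is at most $C\theta^2\le\theta$, which closes the induction.

In case (a), $\Lambda(\mu_{k+1})\ge\Lambda(\mu_k)+\theta/4$, and the estimates follow from Theorem 3.4. In case (b) we sum the bounds (6) over the remaining steps and identify the limit of $u_k$ by (4). □

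## 5 Lower bounds

All examples have the constraints $\dot y=a(t)u$, $y(0)=y(1)=0$ and $u\ge0$, a constant matrix $R$, and $K=0$. Pointwise independence therefore holds. In $N_\Gamma(\mu)$ we have

$$
0\le u_i-(u_i-\eta_i)_+=\min(u_i,\eta_i)\le\sqrt{\Gamma\mu}.\tag{11}
$$

Throughout this section $\mu$ is small.

### 5.1 A polynomial example

Consider

$$
\min\int_0^1\tfrac12(u_1^2+u_2^2)+tu_1\,dt\quad\text{subject to}\quad\int_0^1(u_1-u_2)\,dt=0,\quad u\ge0,\tag{12}
$$

whose solution is $u_*=0$. Denote the multiplier by $\lambda_0$. Then $u_1-\eta_1=\lambda_0-t$ and $u_2-\eta_2=-\lambda_0$. These equations, (11), and the bound $\|u_1\|_2+\|u_2\|_2\le C\sqrt\mu$ from (4) give

$$
\begin{gathered}
u_1=(\lambda_0-t)_++O(\sqrt\mu),\qquad-C\sqrt\mu\le\lambda_0\le C\mu^{1/3},\\
\int_0^1u_1\,dt\le C\big(\lambda_0^2+\mu\log\tfrac1\mu\big),\qquad u_2\ge\frac{\mu}{C(|\lambda_0|+\sqrt\mu)} .
\end{gathered}\tag{13}
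$$

For the integral we used that $u_1\le\Gamma\mu/\eta_1\le2\Gamma\mu/t$ when $t\ge2|\lambda_0|+2\sqrt\mu$.

**Proposition 5.1.** *For problem (12), $\|u(\mu)-u_*\|_\infty\ge\mu^{1/3}/C$. Every polygon that follows the path down to $\mu$ with tolerance $\Gamma$ has at least $\mu^{-1/6}/C$ segments.*

*Proof.* The constraint and (13) force $\mu^{1/3}/C\le\lambda_0\le C\mu^{1/3}$ in $N_\Gamma(\mu)$. This gives the first claim.

Take a part of the polygon on which the parameter passes from $C_2\mu$ to $\mu$ and stays between these values. If $C_2$ is large, $\tilde\lambda_0$ decreases by at least $\mu^{1/3}$ on this part. All its points satisfy $\tilde u_1=(\tilde\lambda_0-t)_++O(\sqrt\mu)$.

Let a segment have end values $\lambda'$ and $\lambda''$. At its midpoint, and for $t$ within $\sqrt\mu$ of $(\lambda'+\lambda'')/2$, the formula gives $\tilde u_1=O(\sqrt\mu)$. Linear interpolation gives $\tilde u_1=|\lambda'-\lambda''|/4+O(\sqrt\mu)$. Hence $|\lambda'-\lambda''|\le C\sqrt\mu$. □

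### 5.2 A cascade

We now let $\lambda_0\approx\mu^{1/3}$ drive $m$ further stages. Each stage turns one sweep of its input into $M$ sweeps of its output, and reduces the amplitude by about $M^{-2/3}$. The amplitudes may fall from $\mu^{1/3}$ almost to $\sqrt\mu$. This leaves room for almost $(\mu^{-1/6})^{3/2}=\mu^{-1/4}$ sweeps.

Fix positive integers $m$, $r$ and $l$. The multiplier will be

$$
\lambda=(\lambda_0,\xi_1,\zeta_1,\dots,\xi_m,\zeta_m)\in\mathbb R^{2m+1}.
$$

The numbers $M=2^{l2^j}$, $j\ge j_0$, are called *levels*, so that each level is the square of the preceding one. Put

$$
\omega=\tfrac23+\tfrac1m,\qquad\omega_0=\tfrac43m+4r+40 .
$$

To a level $M$ we attach the scales

$$
\gamma=M^{-2r-2},\qquad\kappa=M^{-10},\qquad D_i=M^{-\omega_0-i\omega}\quad(0\le i\le m)
$$

and the scaled variables

$$
\tau=\lambda_0/D_0-1,\qquad x_0=M\tau,\qquad x_i=\xi_i/D_i,\qquad z_i=\zeta_i/D_i\quad(1\le i\le m).
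$$

Stage $i\in\{1,\dots,m\}$ of this level consists of the following $M+4$ affine functions of $\lambda$:

$$
\begin{aligned}
\ell_{i,\nu}&=2\nu Mx_{i-1}-\nu^2-M^2z_i-10^{-3}(-1)^\nu x_i+\tau\qquad(\nu=0,\dots,M),\\
\ell_{i,*}&=\tfrac1{10}M^{2/3}(z_i+1+2\tau),\\
\ell_{i,\pm}&=\pm x_i/400+\tau .
\end{aligned}
$$

To each of these functions we assign an interval $I\subset(0,1)$ of length $M^{-2}$ with midpoint $t_I$, called a *cell*, and we denote the function by $\ell_I$. For large $j_0$ the cells of all levels can be chosen pairwise disjoint. For a cell of stage $i$ define $a_I$ and $c_I$ by

$$
q_I:=a_I^T\lambda-c_I=\kappa D_i\,\ell_I(\lambda).
$$

Since $\ell_I(0)\le-1$ for large $j_0$, we have

$$
|a_I|\le C\kappa M^3=CM^{-7},\qquad\kappa D_m\le c_I\le C,\qquad\sum_I|a_I|<\infty .\tag{14}
$$

Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. Set $\chi_I(t)=\chi(M^2(t-t_I))$ and

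$$
(\bar a,\bar c,\sigma)(t)=\sum_I\gamma_I\,\chi_I(t)\,(a_I,\ c_I,\ t-t_I),
$$

where $\gamma_I$ is the value of $\gamma$ for the level of $I$. The summands have disjoint supports and $C^r$ norms of order $M^{-2}$. Hence $\bar a,\bar c,\sigma\in C^r$.

With $e_0$ the unit vector belonging to $\lambda_0$, the problem is

$$
\begin{gathered}
\min\int_0^1\tfrac12|u|^2+\tfrac12u_3u_4+tu_1+(\bar c-\sigma)u_3-4\sigma u_4\,dt\\
\text{subject to}\quad\dot y=(u_1-u_2)e_0+\bar a\,u_3,\quad y(0)=y(1)=0,\quad u=(u_1,\dots,u_4)\ge0 .
\end{gathered}\tag{15}
$$

The control $u_4$ serves to produce the kinks of $|\sigma|$ from smooth data.

The vectors $\pm e_0$ and the vectors $a_I$ of any one level span $\mathbb R^{2m+1}$ positively. So every terminal value is reached by a bounded nonnegative control. Adding a suitable such control to $(1,1,1,1)$ gives a Slater point. Thus Assumption 2.1 holds, with $\alpha=1/2$.

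The control $u_*=(0,0,0,4\sigma_+)$ satisfies the optimality conditions with $\lambda=0$. By (4), the components $u_1,u_2,u_3$ are $O(\sqrt\mu)$ in $L_2$ throughout $N_\Gamma(\mu)$. In particular, (13) remains valid. The terminal constraint reads

$$
e_0\int_0^1(u_1-u_2)\,dt+\sum_I\gamma_I^2F_Ia_I=0,\qquad F_I:=\gamma_I^{-1}\int_0^1\chi_Iu_3\,dt\ge0 .\tag{16}
$$

**Lemma 5.2.** *Let $v\in N_\Gamma(\mu)$ and let $I$ be a cell of level $M$. Put $\epsilon=\sqrt\mu/\gamma$ and $\bar q=\min(q_I,M^{-2}/4)$. Then, with constants independent of the cell,*

$$
\tfrac12\bar q_+^2-C\epsilon^2\le F_I\le10(q_I)_+^2+C\epsilon^2\log\tfrac1\mu,\qquad\bar q\le C(\epsilon^{2/3}+\epsilon).
$$

*Proof.* The last two components of the first equation in (2) are

$$
u_3+\tfrac12u_4-\eta_3=\bar a^T\lambda-\bar c+\sigma,\qquad u_4+\tfrac12u_3-\eta_4=4\sigma .
$$

By (11), $4\sigma_+-\frac12u_3\le u_4\le4\sigma_++\sqrt{\Gamma\mu}$. With $P=\bar a^T\lambda-\bar c-|\sigma|$ it follows that

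$$
P-\sqrt{\Gamma\mu}\le u_3-\eta_3\le P+\tfrac14u_3 .
$$

Together with $u_3\eta_3\le\Gamma\mu$ this yields

$$
P-\sqrt{\Gamma\mu}\le u_3\le2P_++2\sqrt{\Gamma\mu},\qquad u_3\le\Gamma\mu/|P|\ \text{ where }P<0 .
$$

On $I$ we have $P=\gamma\chi_I\,(q_I-|t-t_I|)$.

For $|t-t_I|\le2(q_I)_++2\epsilon$ the integrand $\chi_Iu_3/\gamma$ is at most $2(q_I)_++C\epsilon$. For all other $t$ it is at most $2\Gamma\epsilon^2/|t-t_I|$. Integration gives the upper bound on $F_I$. On the other hand,

$$
\chi_Iu_3/\gamma\ge(\bar q-|t-t_I|-C\epsilon)_+ .
$$

Integrating this inequality gives the lower bound. Integrating its square and using $\|u_3\|_2^2\le C\mu$ gives the bound on $\bar q$. □

**Lemma 5.3.** *Fix $\Gamma$. For every sufficiently large level $M$, put $\mu_+=MD_0^3$ and $\mu_-=D_0^3/M$. Then the following holds for all $\mu\le\mu_+$ and $v\in N_\Gamma(\mu)$.*

1. *If $\mu=\mu_+$, then $x_0>1$. If $\mu=\mu_-$, then $x_0<0$.*
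2. *If $0\le x_0\le1$ and $x_{i-1}=\nu/M$ for some $i\in\{1,\dots,m\}$ and $\nu\in\{0,\dots,M\}$, then $(-1)^\nu x_i>1$.*

*Proof.* Scales and scaled variables refer to level $M$. The symbol $o(\cdot)$ refers to $M\to\infty$, uniformly in $\mu$ and $v$. Let $X$ be $1$ plus the largest modulus of $x_0,\dots,x_m,z_1,\dots,z_m$. Then $|\tau|\le X/M$. The choice of $\omega_0$ gives

$$
\frac{\mu\log(1/\mu)}{(\gamma\kappa D_m)^2}\le CM^{-13}\log M .\tag{17}
$$

*Step 1: cells of level $M$.* Lemma 5.2 gives $\bar q\le CM^{-\omega_0+2r+2}<M^{-2}/4$, so $\bar q=q_I$. For a cell of stage $i$ write $F_I=(\kappa D_i)^2f_I$. By Lemma 5.2 and (17),

$$
\tfrac12(\ell_I)_+^2-M^{-12}\le f_I\le10(\ell_I)_+^2+M^{-12}.\tag{18}
$$

By (13), $|\tau|\le CM^{1/3}$. Applying the upper bound on $q_I$ to the cells $(i,\pm)$, $(i,*)$ and $(i,0)$ in turn, we obtain

$$
|\lambda|\le CM^{-\omega_0+2r+12}.\tag{19}
$$

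*Step 2: cells of other levels.* For a level $M'\le M^{1/2}$, estimates (14) and (19) give

$$
|a_I^T\lambda|/c_I\le CM^{-\omega_0+2r+12+(3+\omega_0+m\omega)/2}=CM^{-m/3-6}.
$$

Hence $q_I<0$ for all cells of such levels.

For a cell of level $M'\ge M$ and stage $i$, the function $\ell_I$ involves only variables of index at most $i$. The ratios $D_i/D_{i'}$ with $i'\le i$ do not increase with the level. Therefore

$$
(q_I)_+\le|a_I^T\lambda|\le CM'^{-7}D_iX .
$$

In the upper bound of Lemma 5.2, the quadratic terms of all stage $i$ cells of level $M'$ thus contribute at most

$$
C\gamma^2M'^{-20}D_i^2X^2\tag{20}
$$

to (16). The logarithmic terms of all cells together contribute at most $C\mu\log(1/\mu)$, by (14).

The components of (16) belonging to $\xi_i$ and $\zeta_i$ involve only the stages $i$ and $i+1$. Divide them by $\gamma^2\kappa^3D_i^2$. By (17) and (20), all levels other than $M$ then contribute $o(X^2)$ in total. Here we used that the sum of $M'^{-20}$ over the levels $M'\ge M^2$ is $O(M^{-40})$, while $\kappa^3=M^{-30}$.

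*Step 3: the balance equations.* Put $S_i=\sum_\nu f_{i,\nu}$. The component belonging to $\zeta_i$ is

$$
M^2S_i=\tfrac1{10}M^{2/3}f_{i,*}+o(X^2).
$$

By (18), there is $\beta_i\in[\frac12,10]$ with

$$
10^3S_i=\beta_i(z_i+1)_+^2+o(X^2).\tag{21}
$$

In particular, $S_i\le CX^2$. In the component belonging to $\xi_i$ with $i<m$, stage $i+1$ contributes at most $2M^{2-3\omega}S_{i+1}=o(X^2)$. For every $i$, what remains is

$$
(f_{i,+}-f_{i,-})/400=10^{-3}\sum_\nu(-1)^\nu f_{i,\nu}+o(X^2).
$$

By (18), there is $\beta_i'\in[\frac12,10]$ with

$$
\beta_i'\,x_i|x_i|=64\cdot10^3\sum_\nu(-1)^\nu f_{i,\nu}+o(X^2).\tag{22}
$$

*Step 4: a bound on $X$.* Let $\varphi(x)=\max_{0\le\nu\le M}(2\nu x/M-\nu^2/M^2)$. Then $0\le\varphi(x)\le2|x|$ and

$$
\max_\nu\ell_{i,\nu}=M^2\big(\varphi(x_{i-1})-z_i\big)+O(X).
$$

By (18) and $S_i\le CX^2$, this maximum is at most $CX$. Hence $z_i\ge\varphi(x_{i-1})-o(X)$. If the maximum is nonnegative, then $z_i\le\varphi(x_{i-1})+o(X)$. If it is negative, then $S_i=o(1)$, and (21) gives $z_i\le o(X)$. In either case

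$$
z_i=\varphi(x_{i-1})+o(X).\tag{23}
$$

Now (21)–(23) imply $|x_i|+|z_i|\le C(1+|x_{i-1}|)+o(X)$. Induction over the $m$ stages and absorption of the term $o(X)$ give

$$
X\le C(1+|x_0|).\tag{24}
$$

*Step 5: the first claim.* At $\mu=\mu_-$, (13) gives $\lambda_0\le CM^{-1/3}D_0$, so $x_0<0$.

Suppose that $\mu=\mu_+$ and $x_0\le1$. Then $|\lambda_0|\le2D_0$, and $X\le CM$ by (24). By Step 2, the sum over all cells in (16) is $o(D_0^2)$. But (13) gives $\int u_1\,dt\le CD_0^2$ and $\int u_2\,dt\ge MD_0^2/C$. This contradicts (16).

*Step 6: the second claim.* Here $X\le C$ by (24), and $z_i=(\nu/M)^2+o(1)$ by (23). Thus (21) gives $\frac13\le10^3S_i\le50$. It follows from (22) that $|x_i|\le81$, and from (18) that $\ell_{i,\nu}<\frac12$. For $\nu'\ne\nu$ we conclude

$$
\ell_{i,\nu'}\le\ell_{i,\nu}-(\nu-\nu')^2+2\cdot10^{-3}|x_i|<0 .
$$

By (18), the alternating sum in (22) therefore equals $(-1)^\nu S_i+o(1)$. Hence

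$$
(-1)^\nu x_i|x_i|\ge\tfrac{64}{30}-o(1)>1 .\qquad\square
$$

### 5.3 Counting the steps

For problems of the form (15), the explicit Euler scheme on $n$ equal intervals replaces $t$ by $\pi(t)=\lfloor nt\rfloor/n$ in all coefficients and restricts $u$ and $\eta$ to step functions. With this identification, $N_\Gamma(\mu)$ and Definition 2.2 apply to the discrete problems too.

**Theorem 5.4.** *For every $\varepsilon>0$ and every positive integer $r$ there is a problem (1) with $C^r$ coefficients and control constraints $u\ge0$ that satisfies Assumption 2.1 and has the following properties for each fixed $\Gamma\ge1$ and $\mu_0>0$.*

1. *For all sufficiently small $\mu$, every polygon that follows the path down to $\mu$ with tolerance $\Gamma$ has at least $\mu^{-1/4+\varepsilon}$ segments.*
2. *For all sufficiently large $n$, every polygon that follows the path of the Euler discretization down to $n^{-2}$ with tolerance $\Gamma$ has at least $n^{1/2-2\varepsilon}$ segments.*

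*The numbers of states and controls depend only on $\varepsilon$ and $r$.*

*Proof.* First consider (15), a large level $M$, and a polygon that follows the path down to $\mu_-$. Restrict $\vartheta$ to an interval on which $\mu_\vartheta$ passes from $\mu_+$ to $\mu_-$ and stays between these values. Evaluate the scaled variables along $v_\vartheta$. By part 1 of Lemma 5.3, there is a subinterval on which $x_0$ passes from $1$ to $0$ and stays in $[0,1]$.

Within this subinterval, whenever $x_{i-1}$ crosses $[0,1]$ in either direction, it meets the points $\nu/M$ in order. By part 2 of Lemma 5.3, $x_i$ then crosses $[-1,1]$ on $M$ nonoverlapping parameter intervals. By induction, $x_m$ crosses $[-1,1]$ on $M^m$ nonoverlapping intervals.

By (17), $\Gamma\sqrt{\mu_\vartheta}/D_m<\frac12$. The corresponding coordinate of the polygon therefore crosses $[-\frac12,\frac12]$ on each of these intervals. This coordinate is monotone on every segment, so a segment contains at most one of the intervals. Each remaining interval has a vertex in its interior. Hence the polygon has at least $M^m/2$ segments, where

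$$
\mu_-=M^{-3\omega_0-1}=M^{-(4m+12r+121)} .
$$

To cover all small $\mu$, take the direct sum of the problems (15) for $l=L,\dots,2L-1$. A polygon for the sum projects to a polygon for each summand. The logarithms of consecutive large levels now have ratio at most $1+1/L$. Choose the largest level with $\mu_-\ge\mu$. The number of segments is then at least

$$
\tfrac12\,\mu^{-\frac{m}{(1+1/L)(4m+12r+121)}} .
$$

Taking $m$ and $L$ large proves the first claim.

For the second claim, choose the level in the same way with $\mu=n^{-2}$. Only parameters $\mu_\vartheta\ge\mu_-\ge n^{-2}$ occur in the argument, so $|\pi(t)-t|\le\sqrt{\mu_\vartheta}$. The dependence of the coefficients on $t$ entered in three places.

- Estimate (4) uses only convexity. It holds with the same constants, and the discrete solution is $(0,0,0,4\sigma_+\circ\pi)$.
- In (13) the shift of $t$ is absorbed by the terms in $\sqrt\mu$.
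- In Lemma 5.2 the shift is at most $\epsilon$. For $|t-t_I|\ge2(q_I)_++2\epsilon$ we still have $|\pi(t)-t_I|-q_I\ge|t-t_I|/2$, and the pointwise lower bound holds with $C$ increased by $1$.

Thus Lemma 5.3 and the count above hold with constants independent of $n$. □

The value $\mu=n^{-2}$ is the natural point at which to stop on a mesh with $n$ intervals. There the $L_2$ error bound $C\sqrt\mu$ matches the order $1/n$ with which step functions approximate a Lipschitz control. The classical theory reaches this value in $O(\sqrt n\log n)$ steps, and Theorem 5.4 shows that its exponent cannot be lowered.

The lower bound concerns the neighborhoods of Definition 2.2. It does not cover one-sided wide neighborhoods or reweighted central paths such as those of [6]. The exact exponent for a prescribed number of states, or for analytic coefficients, is not determined here. For analytic coefficients, Proposition 5.1 and Theorem 4.3 place it between $1/6$ and $1/4$.

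## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

[2] N. Amenta and G.M. Ziegler. Deformed products and maximal shadows of polytopes. In *Advances in Discrete and Computational Geometry*, volume 223 of *Contemp. Math.*, pages 57–90. AMS, 1999.

[3] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[4] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.*, 113:1–14, 2008.

[5] M. Kojima, S. Mizuno, and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Math. Program.*, 44:1–26, 1989.

[6] Y.T. Lee and A. Sidford. Path finding methods for linear programming: Solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow. In *Proc. 55th FOCS*, pages 424–433, 2014.

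[7] P. Malisani. Interior point methods in optimal control. arXiv:2309.01425, 2023.

[8] R.D.C. Monteiro and I. Adler. Interior path following primal-dual algorithms. Part II: Convex quadratic programming. *Math. Program.*, 44:43–66, 1989.

[9] D. Ralph and S.J. Wright. Superlinear convergence of an interior-point method despite dependent constraints. *Math. Oper. Res.*, 25:179–194, 2000.

[10] A. Schiela and M. Weiser. Superlinear convergence of the control reduced interior point method for PDE constrained optimization. *Comput. Optim. Appl.*, 39:369–393, 2008.

[11] G. Sonnevend, J. Stoer, and G. Zhao. On the complexity of following the central path of linear programs by linear extrapolation II. *Math. Program.*, 52:527–553, 1991.

[12] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 62:233–252, 1996.

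[13] M. Ulbrich and S. Ulbrich. Primal-dual interior-point methods for PDE-constrained optimization. *Math. Program.*, 117:435–485, 2009.

[14] M. Weiser. Interior point methods in function space. ZIB-Report 03-35, Zuse Institute Berlin, 2003. Journal version: *SIAM J. Control Optim.*, 44(5):1766–1786, 2005.
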